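# A Linear Program on Which the Long-Step Primal-Dual Interior-Point Algorithm Never Speeds Up

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear programming, Primal-dual interior-point algorithms, Wide neighborhoods, Lower bounds, Asymptotic rate of convergence.

## Abstract

Zhang and Tapia gave a long-step primal-dual algorithm for linear programming that reduces the duality gap by a factor $1-\Omega(1/n)$ at every iteration. Their proof of superlinear convergence for degenerate problems assumes that the iterates converge. We show that when they do not, the asymptotic rate can be as poor as the global bound. Fix a centering parameter $\sigma\in(0,1)$ and a neighborhood of the central path that is sufficiently wide in terms of $\sigma$. For every large $n$ we construct one linear program with $n$ variables and real data, and one starting point, such that for every $k$ the gap after $k$ iterations is at least $\frac14(1-C/n)^k$ times the initial gap. The constant $C$ does not depend on $n$. The iterates are those of the classical long-step algorithm with constant $\sigma$, and they also form an admissible run of the basic Zhang–Tapia algorithm. Thus a single problem, whose central path is straight, makes the $O(nL)$ iteration bound tight for all accuracies $2^{-L}$ at once.

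## 1 Introduction

This paper concerns the linear program

$$
\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ \ x\ge 0, \tag{1.1}
$$

in $n$ variables, where $A$ has full row rank. A positive pair $(x,y)$ is strictly feasible if $Ax=b$ and $c-y$ lies in the range of $A^T$. Its duality gap is $x^Ty$, and we put $\mu=x^Ty/n$. Long-step algorithms keep their iterates in the wide neighborhood

$$
\mathcal N(\gamma,\Gamma)=\{(x,y)\text{ strictly feasible}:\ \gamma\mu\le x^jy^j\le\Gamma\mu\ \text{ for all } j\}.
$$

Two kinds of guarantee are available for such algorithms. Globally, the gap falls by a factor $1-\Omega(1/n)$ per iteration, so $O(nL)$ iterations reduce it by a factor $2^{-L}$ [6, 10]. Locally, one expects far better behavior, because the central path of a fixed problem eventually straightens out. Zhang and Tapia [12] designed an algorithm with both kinds of guarantee. For degenerate problems, however, their local theorem assumes convergence of the iterates. This leaves open what the local rate can be in general.

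The lower bounds known to us concern a bounded part of a run. Todd and Ye [9] showed that a class of long-step algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [4] obtained nearly $\sqrt n$ iterations for path-following methods by bending the central path with redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponentially many iterations over a doubly exponential range of the gap. These results rely on turns of the central path, and they do not bound the asymptotic rate on a fixed problem.

Our goal is to show that the asymptotic rate need not improve on the global bound by more than a constant in the $1/n$ term. For every $\sigma\in(0,1)$, every sufficiently small $\gamma$, every $\Gamma\ge1/\gamma$ and every large $n$, we construct a problem with real data and a starting point for which

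$$
\lim_{k\to\infty}(x_k^Ty_k)^{1/k}=1-\Theta(1/n).
$$

After a normalization, the iterates are periodic. The algorithm takes $\Omega(n)$ short steps along an obstacle, followed by three long steps. The long steps overshoot and deliver it to the mirror image of its starting point.

Subscripts index iterations and superscripts index components. Products, quotients and inequalities of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm.

Section 2 states the algorithms and the relevant earlier results. Section 3 normalizes the iteration. The long steps and the obstacle are constructed in Sections 4 and 5 and combined in Section 6. Section 7 counts the short steps, and Section 8 closes the orbit. The main theorem is in Section 9, and final remarks are in Section 10.

## 2 The Algorithms

At a strictly feasible pair, the Newton step and the centering step are the solutions of

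$$
y\,\Delta x^N+x\,\Delta y^N=-xy,\qquad y\,\Delta x^C+x\,\Delta y^C=\mu e
$$

whose primal parts lie in the null space of $A$ and whose dual parts lie in the range of $A^T$.

**Algorithm 1 (Long-Step Algorithm)**
*Given $\sigma\in(0,1)$, $0<\gamma\le\frac12$, $2\le\Gamma\le\infty$ and $(x_0,y_0)\in\mathcal N(\gamma,\Gamma)$, repeat for $k=0,1,\dots$*

**Step 1** *Form $(\Delta x_k,\Delta y_k)=(\Delta x_k^N,\Delta y_k^N)+\sigma(\Delta x_k^C,\Delta y_k^C)$.*

**Step 2** *Find the largest $\alpha_k\le1$ such that $(x_k,y_k)+\alpha(\Delta x_k,\Delta y_k)\in\mathcal N(\gamma,\Gamma)$ for all $\alpha\in[0,\alpha_k]$, and take that step.*

For $\Gamma=\infty$ this is the textbook long-step method [10] with constant centering.

The Zhang–Tapia algorithm [12, Algorithm 2] has $\Gamma<n$. It steps to the first point at which a bound of the neighborhood is met, without the cap $\alpha\le1$. It may vary the neighborhood, and it may keep it fixed, as we shall. Its centering parameter depends on

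$$
\omega_k=\max_j\ \max_{a,a'\in\{N,C\}}\frac{|(\Delta x_k^a)^j(\Delta y_k^{a'})^j|}{x_k^jy_k^j},\qquad \bar\sigma_k=\min(\sigma,\rho^u\omega_k),
$$

where $\rho^u$ is a parameter. With $\rho^l=\gamma^2\sigma/(2n)$, any choice

$$
\tfrac12(\rho^l\omega_k+\bar\sigma_k)\le\sigma_k\le\bar\sigma_k \tag{2.1}
$$

is admissible.

**Theorem 2.1 (Zhang and Tapia [12, Theorem 6.1])**
*Every run of the Zhang–Tapia algorithm satisfies*

$$
x_{k+1}^Ty_{k+1}\le\Big(1-\frac{\sigma(1-\sigma)\gamma^2}{16\,\Gamma n}\Big)x_k^Ty_k .
$$

For $\rho^u\ge16\Gamma$, Zhang and Tapia prove quadratic convergence on nondegenerate problems. For general problems they add a *separation condition* [12, (8.3)]. It keeps $\sigma_k$ at a prescribed distance, at most $\sigma/(8n+4)$, from each value of the centering parameter at which a component of the combined step changes sign.

**Theorem 2.2 (Zhang and Tapia [12, Theorem 8.1])**
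*Let $\rho^u\ge16\Gamma$ and let the separation condition hold. If the iterates converge to a strictly complementary solution, then the gap converges to zero $Q$-superlinearly.*

Sufficient conditions for convergence of primal-dual iterates were later given by Tapia, Zhang and Ye [8] and by Bonnans and Potra [2]. Ye, Güler, Tapia and Zhang [11] proved quadratic convergence without that assumption for a different method, the predictor-corrector algorithm. Periodic and chaotic behavior has been studied for primal-dual affine scaling by Bruin, Fokkink, Gu and Roos [3].

## 3 Normalizing the Iteration

From now on $\sigma$ is fixed. For a step length $\alpha\in[0,1]$ we write

$$
t=\sigma\alpha,\qquad\theta=1-\alpha+t,\qquad\lambda=t/\theta,\qquad\beta=2-\alpha .
$$

Note that $\beta+t=1+\theta$.

Let $V$ be a subspace of $\mathbf R^\nu$. A *state* is a positive pair $(x,v)$ with $v\perp V$ and $x^Tv=\nu$. Its *weights* are $w=xv$. There are unique vectors $d\in V$ and $g\perp V$ with $vd+xg=e$. Put

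$$
u=d/x,\qquad x(\alpha)=x+td,\qquad v(\alpha)=(1-\lambda)v+\lambda g,\qquad w(\alpha)=x(\alpha)v(\alpha).
$$

Since $x^Tg=\nu$, we have $x(\alpha)^Tv(\alpha)=\nu$. The pair $(x',v')=(x(\alpha),v(\alpha))$ is the only one with $x'-x\in V$, $v'\perp V$ and

$$
x'v+\theta\,xv'=\beta\,xv+te. \tag{3.1}
$$

Given a state $(x_0,v_0)$ and $n>\nu$, consider the following instance of (1.1), with variables $x\in\mathbf R^\nu$ and $\bar x\in\mathbf R^{n-\nu}$:

$$
\text{minimize } e^T\bar x\quad\text{subject to } x\in x_0+V,\ \ (x,\bar x)\ge0. \tag{3.2}
$$

**Lemma 3.1** *Let $(x,v)$ be a state with $x\in x_0+V$, and let $\mu>0$. The pair $((x,\mu e),(\mu v,e))$ is strictly feasible for (3.2), with gap $n\mu$ and complementarity products $\mu(w,e)$. A step of length $\alpha$ in the direction of Algorithm 1 replaces $(x,v,\mu)$ by $(x(\alpha),v(\alpha),\theta\mu)$. The central path of (3.2) is a half-line.*

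**Proof:** The dual slack vectors are $(y,e)$ with $y\perp V$. By substitution, the Newton step is $((0,-\mu e),(-\mu v,0))$ and the centering step is $((d,\mu e),(\mu g,0))$. This gives the update.

The polytope $\{x\in x_0+V:x\ge0\}$ is bounded because $v_0>0$. If $x_c$ is its analytic center, the central path is $((x_c,\mu e),(\mu e/x_c,e))$. $\square$

The following identities hold in each component. With $r=x'/x$ and $\rho=v'/v$, relation (3.1) gives

$$
x'v'=\frac r\theta\big((\beta-r)w+t\big)=\rho\big((\beta-\theta\rho)w+t\big). \tag{3.3}
$$

Direct expansion gives

$$
\theta\,(w(\alpha)-\gamma)=(1-\alpha)(w-\gamma)+(1-\gamma)t+\alpha^2\kappa,\qquad
\kappa=\sigma u(\sigma-w)-\sigma^2wu^2 . \tag{3.4}
$$

In the original variables, $\kappa=\Delta x\,\Delta y/\mu$. For a state with $w\ge\gamma e$, let $\bar\alpha$ be the largest number in $[0,1]$ such that $w(\alpha)\ge\gamma e$ on $[0,\bar\alpha]$.

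**Lemma 3.2** *Let $(x,v)$ be a state with $w\ge\gamma e$, where $\gamma\le\frac12$.*

(i) *$\bar\alpha$ is positive and continuous in $(x,v,V)$. For $0<\alpha<1$, we have $\min w(\alpha)=\gamma$ if and only if $\alpha=\bar\alpha$.*

(ii) *$\theta w(\alpha)\le w+(\alpha/\gamma)e$.*

(iii) *If $0\le\alpha'\le\alpha\le\min(\bar\alpha,\frac12)$, then $w(\alpha')\le\max(w(\alpha),4w+2e)$.*

(iv) *Let $t>0$ and $\gamma$ be small in terms of $\sigma$ and a given constant $C$. A component with $|r-1|\le Ct$ or $|\rho-1|\le Ct$ has $w(\alpha)>\gamma$.*

**Proof:** After division by $\alpha^2$, the right side of (3.4) is strictly decreasing on $(0,1]$, tends to $+\infty$ at $0$, and is continuous in the data. This proves (i). Part (ii) follows from (3.4) and $\kappa\le(\sigma-w)^2/(4w)\le(1/\gamma+w)/4$.

For (iii), $x(\alpha')$ lies between $x$ and $x(\alpha)$, and $v(\alpha')$ lies between $v$ and $v(\alpha)$. Thus $w(\alpha')$ is a convex combination of $w$, $w(\alpha)$, $x(\alpha)v$ and $xv(\alpha)$. By (3.1), the last two are at most $4w+2e$.

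Under the hypothesis of (iv), (3.3) gives $w(\alpha)\ge(1-O(t))\gamma+t/2>\gamma$. $\square$

## 4 Constructing the Long Steps

Relation (3.1) acts on each component separately. The components interact only through the conditions $x_j^Tv_k=\nu$. We therefore look for scalar periodic solutions of (3.1) whose matrices of products average to the matrix of ones. Finding cycles through a convex problem in inner products is an idea used for first-order methods by Goujaud, Dieuleveut and Taylor [5].

Fix $\alpha$. A *scalar cycle* is a sequence of pairs of numbers $(x_k,v_k)$, indexed modulo 6, in which consecutive pairs satisfy (3.1). Equivalently,

$$
v_{k+1}=a_kv_k+\lambda/x_k,\qquad a_k=(\beta-x_{k+1}/x_k)/\theta. \tag{4.1}
$$

When $\prod a_k\ne1$, this determines $v$ as a rational function of $x$. Let $\mathcal U$ be the open set of positive $x\in\mathbf R^6$ for which $\prod a_k\ne1$ and $v>0$. Let $Q(x)$ be the matrix with entries $x_jv_k$, and let $J$ be the $6\times6$ matrix of ones. By (3.1), $Q(x)\in J+\mathcal T$, where

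$$
\mathcal T=\{T:\ T_{k+1,k}+\theta T_{k,k+1}=\beta T_{kk}\ \text{ for all }k\}.
$$

**Lemma 4.1** *If $\alpha>0$ is small enough, then $J$ is an interior point, relative to $J+\mathcal T$, of the convex hull of $Q(\mathcal U)$.*

**Proof:** We may advance a positive pair by prescribing either $x'$ or $v'$ and solving (3.1) for the other.

- If we prescribe $0<x'\le\beta x$, then $\lambda/x\le v'\le\lambda/x+\beta v/\theta$, with $v'=\lambda/x$ when $x'=\beta x$.
- If we prescribe $0<v'\le\beta v/\theta$, then $t/v\le x'\le t/v+\beta x$, with $x'=t/v$ when $v'=\beta v/\theta$.

Let $E_{jk}$ denote the unit matrices. We give three families of cycles that depend on a parameter $H\to\infty$.

*First family.* Let $i\in\{0,1,2\}$ and start from $(x_0,v_0)=(\beta\lambda/H,H)$. Prescribe $v'=1$ for $i$ steps, then $v'=t/H$, then $v'=\beta\lambda/H$. This leads to $(H,\beta\lambda/H)$. Prescribe $x'=1$ for $2-i$ steps, then $x'=\lambda/H$, then $x'=\beta\lambda/H$. This returns to the start. Since $a_5=0$, the cycle belongs to $\mathcal U$. All its entries other than $x_{i+2}=v_0=H$ stay bounded, so $Q/H^2\to E_{i+2,0}$.

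*Second and third families.* In the table, starred entries are prescribed and the others follow from (3.1).

| $k$ | second: $x_k$ | second: $v_k$ | third: $x_k$ | third: $v_k$ |
|---|---|---|---|---|
| 0 | $\beta$ | $\lambda$ | $t$ | $\beta/\theta$ |
| 1 | $\lambda/(\theta H)\ ^*$ | $O(1)$ | $O(1)$ | $\theta t/H\ ^*$ |
| 2 | $H^{-2}\ ^*$ | $\sim\theta H$ | $\sim H/\theta$ | $H^{-2}\ ^*$ |
| 3 | $\sim\lambda/H$ | $1/H\ ^*$ | $1/H\ ^*$ | $\sim t/H$ |
| 4 | $\sqrt H\ ^*$ | $\sim H$ | $\sim H$ | $\sqrt H\ ^*$ |
| 5 | $1\ ^*$ | $\sim\beta H/\theta$ | $\sim\beta H$ | $1\ ^*$ |
| 6 | $\beta\ ^*$ | $\lambda$ | $t$ | $\beta/\theta\ ^*$ |

Both cycles close exactly and are positive for large $H$. In the second family $a_5=0$. In the third, $a_0,a_1,a_3<0$ and $a_2,a_4,a_5>0$. Hence both belong to $\mathcal U$. The matrices $Q/H^{3/2}$ tend to $G_4$ and $G_4'$ respectively, where

$$
G_k=\theta E_{k,k-2}+E_{kk}+\tfrac\beta\theta E_{k,k+1},\qquad
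G_k'=\tfrac1\theta E_{k-2,k}+E_{kk}+\beta E_{k+1,k}.
$$

The set $\mathcal U$ is invariant under cyclic shifts. Therefore all $G_k$, all $G_k'$, and all $E_{jk}$ with $j-k\equiv2,3,4$ are recession directions of the closed convex hull of $Q(\mathcal U)$. These 30 matrices form a basis of $\mathcal T$. The coefficients of $G_k$ and $G_k'$ in $T\in\mathcal T$ are $\theta T_{k,k+1}/\beta$ and $T_{k+1,k}/\beta$.

Now let $x^\circ$ alternate between $1$ and $3/2$. As $\alpha\to0$, its $a_k$ tend alternately to $1/2$ and $4/3$. Hence $x^\circ\in\mathcal U$ and $Q(x^\circ)=O(\alpha)$. The coefficients of $J-Q(x^\circ)$ in our basis tend to $1$ for the matrices $E_{k+3,k}$ and to $1/2$ for all the others. For small $\alpha$ they are all positive. Thus $J$ is interior to the closed convex hull, and therefore to the convex hull. $\square$

Fix such a step length $\alpha_*\le1/6$, with associated values $t_*,\theta_*,\lambda_*,\beta_*$. We need a cycle that meets the boundary of the neighborhood at each step and can absorb small errors.

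**Lemma 4.2** *There exist an integer $h$, a coordinate permutation $S$ of $\mathbf R^h$ that is its own inverse, disjoint $S$-invariant index sets $I_1,I_2$, and pairs $\xi_k=(\hat x_k,\hat v_k)\in\mathbf R^{2h}$, $k=1,2,3$, that depend smoothly on $(\eta,\Delta,\gamma)$ near the origin of $\mathbf R^{2h}\times\mathbf R^{6\times3}\times\mathbf R$, with the following properties. Put $\xi_{k+3}=S\xi_k$ for $k=1,2,3$, and $\xi_0=\xi_6+\eta$.*

(i) *Relation (3.1) with $\alpha=\alpha_*$ leads from $\xi_{k-1}$ to $\xi_k$ for $k=1,2,3$.*

(ii) *$\hat x_j^T\hat v_k=h+\Delta_{jk}$ for $1\le j\le6$, $1\le k\le3$, $j\not\equiv k-1\pmod 6$.*

(iii) *For $1\le k\le6$, $\hat x_k$ is positive and bounded away from zero. Each component of $\hat x_k\hat v_k$ either equals $\gamma$ identically or is bounded below by a positive constant. At least one equals $\gamma$.*

(iv) *At the origin, $\hat v_1,\dots,\hat v_6$ are positive on $I_1\cup I_2$. The restrictions of $\hat x_1,\dots,\hat x_6$ to $I_1$ are linearly independent, and so are the restrictions of $\hat v_1,\dots,\hat v_6$ to $I_2$.*

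**Proof:** We first make a list of $M$ scalar cycles whose matrices sum to $MJ$. The list has four parts.

*Independent cycles.* The vectors $x\in\mathcal U$ span $\mathbf R^6$ because $\mathcal U$ is open. The corresponding vectors $v$ also span. Indeed, by Lemma 4.1 a vector orthogonal to all of them is annihilated by every matrix in $\mathcal T$, including every $E_{k+3,k}$. List six cycles with independent $x$ and six more with independent $v$.

*Blocking cycles.* Take $(x_1,\dots,x_6)=(r,1,1,1,1,1)$ and $v_1=0$. Then $v_2=\lambda/r$, and $v_{k+1}=(1-\lambda)v_k+\lambda$ for $2\le k\le5$. So $v_6=c_1+c_2/r$ with $c_1,c_2>0$. The cycle closes when

$$
(r-\beta)(c_1+c_2/r)=t. \tag{4.2}
$$

The left side has a positive derivative, and there is a root $r>\beta$. List all six shifts of this cycle.

*Adjustable cycles.* The ranges of the derivatives $Q'(x)$, $x\in\mathcal U$, span $\mathcal T$. Otherwise a nonzero linear functional of $Q(x)-J$ would be a locally constant rational function, hence constant, contrary to Lemma 4.1. So there is a finite family of cycles whose matrix sum has a surjective derivative. Small changes of this family preserve surjectivity and move the sum over a ball of some radius $r_0>0$. With $M_0$ copies of the family we can correct any error in $\mathcal T$ of norm less than $M_0r_0$.

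*Filling cycles.* Choose finitely many $Q_i\in Q(\mathcal U)$ whose convex hull contains $J$ in its relative interior. Let $Y$ be in that hull and let $M'$ be a positive integer. By rounding coefficients, $M'Y$ is within $\sum\|Q_i\|$ of a sum of $M'$ of the $Q_i$. Take $M_0r_0>\sum\|Q_i\|$.

Let the first three parts have $M''$ members and matrix sum $\Sigma$. For large $M'$, the matrix $Y=J+(M''J-\Sigma)/M'$ lies in the hull. Append the corresponding $M'$ cycles, and remove the rounding error with the adjustable cycles. The sum is now $MJ$, where $M=M'+M''$.

Next we perturb the list. In every cycle, let the step to time 1 start from $(x_6,v_6)$ plus a small jump. Let the step to time 4 start from $(x_3,v_3)$ plus another small jump. For a cycle in $\mathcal U$, the equations remain a nonsingular linear system for $v$, so $v$ is smooth in $x$ and the jumps. For a blocking cycle, replace the zero entry by $\gamma/r$. The root of (4.2) is simple, so the closing equation determines $r$ smoothly.

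The 30 entries with $j\not\equiv k-1$ are coordinates on $J+\mathcal T$. By the implicit function theorem, the adjustable cycles can be chosen smoothly so that these entries of the sum equal $M+\Delta_{jk}$ for $k\le3$ and $M$ for $k\ge4$.

Finally, let $h=2M$. Let $\xi_k$ consist of the list at time $k$ followed by the list at time $k+3$, and let $S$ exchange the two halves. The jumps make up $\eta$. The two groups of independent cycles, taken in both halves, give $I_1$ and $I_2$. Properties (i)–(iv) follow. $\square$

## 5 Constructing the Obstacle

We choose the remaining constants in the following order.

1. The number $\delta>0$ is small in terms of $\sigma$ alone.
2. The number $\gamma\in(0,\delta^2]$ is arbitrary.
3. The number $\varepsilon_0\in(0,\delta^3)$ is small in terms of $\sigma$ and $\gamma$.
4. The integer $N$ is large in terms of all of these.

Put

$$
W=\frac1{5\gamma},\quad \Phi=\frac{10\lambda_*}{\delta}-5,\quad \varepsilon_1=\delta^3,\quad
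m=\Big\lfloor\sqrt{\frac{\varepsilon_1N}{80W}}\Big\rfloor,\quad K=\Big\lfloor\frac{\gamma^2m^2}4\Big\rfloor. \tag{5.1}
$$

The *load* is $\Lambda=\varepsilon N$, where $\varepsilon\in[\varepsilon_0,\varepsilon_1]$ will be determined later.

Constants in $O(\cdot)$ depend only on $\sigma$ and the objects fixed in Section 4. In particular, they do not depend on $\delta$ or $\gamma$. Constants in $O_\gamma(\cdot)$ may also depend on $\delta,\gamma,\varepsilon_0$. The symbol $o(\cdot)$ refers to $N\to\infty$ with these constants fixed, and is uniform in all other data.

The obstacle is a polyhedron in the variables $z=(p,q,s)$. It has the following $\ell=2m+7$ slacks:

$$
\begin{aligned}
&\text{facets:}&& q-2\tfrac jm\,p+\big(\tfrac jm\big)^2+\tfrac{(-1)^j}{4m^2}\,s\qquad(-m\le j\le m),\\
&\text{ramps:}&& q\mp4p+5-s,\\
&\text{walls:}&& 3\mp p,\\
&\text{stops:}&& 1\pm s .
\end{aligned}
$$

Finely divided polygons appear in the lower bounds of Powell [7] and of Todd and Ye [9]. Here the alternating signs will force $s$ to oscillate.

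Write the slack vector as $\tilde x=\tilde b+Bz$. The reflection $p\mapsto-p$ permutes the slacks. We denote both the reflection and this permutation by $S$.

A *configuration with force* $(\varphi,\psi)$ is a positive pair $(\tilde x,\tilde v)$ with

$$
\tilde x=\tilde b+Bz,\qquad B^T\tilde v=F:=\Lambda(-\varphi,\psi,0).
$$

We call the components of $\tilde v$ multipliers. Given $\psi>0$, any $\varphi$, and positive weights $\tilde w$, there is exactly one configuration with $\tilde x\tilde v=\tilde w$, and it is continuous in these data. Its point $z$ minimizes the strictly convex coercive function $F^Tz-\sum_j\tilde w^j\ln\tilde x^j$.

At the corner $z_+=(3,6,-1)$, the wall $3-p$, the ramp $q-4p+5-s$ and the stop $1+s$ vanish. We call these three rows *active*. They are linearly independent, and every other slack is at least $3/4$ at $z_+$.

**Lemma 5.1** *Consider a configuration with $\tilde w\le We$ and $\psi\ge\frac12$.*

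(i) *$z=O(1)$.*

(ii) *If $\varphi-4\psi\ge\frac12$, then $z=z_++o(1)$. Whenever $z=z_++o(1)$, the inactive slacks are at least $\frac12$, and the multipliers of the active wall, ramp and stop are $\Lambda(\varphi-4\psi,\psi,\psi)+o(N)$.*

(iii) *If $\varepsilon=\varepsilon_1$ and $p=j/m$ for an integer $|j|\le m$, then $(-1)^js\ge\frac12$.*

**Proof:** Every feasible point $z'$ satisfies

$$
F^T(z-z')=\tilde v^T(\tilde x-\tilde x')\le\ell W=o(N). \tag{5.2}
$$

The point $z'=(p,8,s)$ is feasible, so $q\le8+o(1)$. Also $q\ge-\frac14$, $|p|\le3$ and $|s|\le1$. This proves (i).

The vector $F$ is the combination of the active rows with coefficients $\Lambda(\varphi-4\psi,\psi,\psi)$. If $\varphi-4\psi\ge\frac12$, then (5.2) with $z'=z_+$ shows that the active slacks are $o(1)$. When $z=z_++o(1)$, each inactive multiplier is at most $2W$, so the inactive rows contribute $o(N)$ to $B^T\tilde v$. This proves (ii).

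Under the hypothesis of (iii), facet $i\ne j$ exceeds facet $j$ by at least $(i-j)^2/(2m^2)$. The multipliers of these facets therefore sum to at most $7m^2W$. Since $q\ge p^2-\frac14$, both ramps have slack at least $(2-|p|)^2-\frac14\ge\frac34$. Their multipliers sum to at most $3W$.

As $\Lambda\ge80m^2W$, the second equation of $B^T\tilde v=F$ shows that facet $j$ has multiplier at least $30m^2W$. By the third equation, the stop $1-(-1)^js$ has multiplier at least $(30-7)W/4-3W>2W$. Its slack is therefore at most $\frac12$. $\square$

The next lemma shows that the obstacle does not interfere with three long steps taken at the corner.

**Lemma 5.2** *Let $(\tilde x_0,\tilde v_0)$ be a configuration such that*

$$
|\varphi_0-5|\le\tfrac14,\qquad|\psi_0-1|\le\sqrt\delta,\qquad\gamma e\le\tilde w_0\le We,\qquad\text{the active wall has weight }\gamma. \tag{5.3}
$$

*There are unique configurations $(\tilde x_k,\tilde v_k)$, $k=1,2,3$, with forces $(\Phi,1),(5,1),(5,1)$, such that consecutive ones satisfy (3.1) with $\alpha=\alpha_*$. They are continuous in the data. Their weights lie in $[\gamma,W]$, and $\tilde w_3\le(1-t_*/4)We$.*

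**Proof:** We treat the three steps in turn. Lemma 5.1(ii) applies at the start of each. Relation (3.1) reads

$$
\theta_*\tilde v'=(1-\alpha_*)\tilde v+t_*e/\tilde x-(\tilde v/\tilde x)\,B(z'-z).
$$

Prescribing $B^T\tilde v'$ gives a linear system for $z'-z$ with matrix $B^T\mathrm{diag}(\tilde v/\tilde x)B$. Its right side is $O_\gamma(N)$, because $e/\tilde x\le\tilde v/\gamma$. On the active rows, $\tilde v/\tilde x=\tilde v^2/\tilde w$ is of order $N^2$, so the inverse of the matrix is $O_\gamma(N^{-2})$. Hence the solution is unique and continuous, and $z'-z=O_\gamma(1/N)$.

On an inactive row $r=1+o(1)$, and (3.3) gives $\tilde w'=(1-\lambda_*)\tilde w+\lambda_*+o(1)$. The new inactive multipliers are thus $O_\gamma(1)$. Consequently the new active multipliers are $\Lambda(\varphi'-4\psi',\psi',\psi')+o(N)$, and the active ramp and stop have $\rho=1+O(\sqrt\delta)$. Using (3.3) and $\beta_*-\theta_*=1-t_*$, we find for every row except the active wall that

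$$
t_*/2\le\tilde w'\le(1-t_*/2)\tilde w+2\le(1-t_*/4)W .
$$

For the active wall the three ratios are, up to $o(1)$,

$$
\rho_0=\frac{\Phi-4}{\varphi_0-4\psi_0},\qquad\rho_1=\frac1{\Phi-4},\qquad\rho_2=1,
$$

where $\frac12\le\varphi_0-4\psi_0\le\frac32$. Its initial weight is $\gamma$, and $\rho_0\gamma=O(\delta)$. By (3.3), its next three weights are

$$
\tilde w_1=\rho_0(t_*+O(\delta)),\qquad\tilde w_2=\rho_0\rho_1\beta_*t_*+O(\delta),\qquad\tilde w_3=(1-t_*)\tilde w_2+t_*+o(1).
$$

All three are at least $t_*/2$ and are $O(1/\delta)$, whereas $W\ge1/(5\delta^2)$. In every row the new weight and one of its two factors are positive, so the new pair is positive. $\square$

## 6 Problem Description

We now join $N$ copies of the cycle of Section 4 to one copy of the obstacle. Repeating constraints to give them weight is a device of Deza, Nematollahi and Terlaky [4].

Let $\Pi$ be the compact convex set of parameters $\pi=(\eta,\tilde w_0,\varphi_0,\psi_0,\varepsilon)$ that satisfy $\|\eta\|\le\sqrt\delta$, (5.3), and $\varepsilon_0\le\varepsilon\le\varepsilon_1$.

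**Procedure 1 (Construction of the Subspace)**
*Given $\pi\in\Pi$.*

**Step 1** *Compute the configurations of Lemma 5.2. Define configurations $4,5,6$ by applying $S$ to configurations $1,2,3$. Write $z_k$ and $F_k$ for their points and force vectors.*

**Step 2** *Set $\Delta_{jk}=(\ell-\tilde x_j^T\tilde v_k)/N$ and obtain $\xi_0,\dots,\xi_6$ from Lemma 4.2.*

**Step 3** *Let $D$ be the $h\times3$ matrix of least Frobenius norm that vanishes outside the rows $I_2$ and satisfies $ND^T\hat v_k=-F_k$ for $k=1,\dots,6$.*

**Step 4** *Put $\nu=Nh+\ell$. Write $[\hat a,\tilde a]\in\mathbf R^\nu$ for $N$ copies of $\hat a$ followed by $\tilde a$. Set $x_k=[\hat x_k,\tilde x_k]$, $v_k=[\hat v_k,\tilde v_k]$ and*

$$
V=\mathrm{span}\{x_j-x_6:1\le j\le5\}+\{[D\zeta,B\zeta]:\zeta\in\mathbf R^3\}.
$$

Since $\tilde x_j^T\tilde v_k=e^T\tilde w_k+(z_j-z_k)^TF_k$, we have $\Delta=O(\delta^2)$. So Step 2 is legitimate, and each $\xi_k$ is within $O(\sqrt\delta)$ of its value at the origin. By Lemma 4.2(iv), Step 3 is legitimate too. The columns of $D$ are $O(\varepsilon/\delta)$, $O(\varepsilon)$ and $0$.

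Let $Z$ have the five columns $\hat x_j-\hat x_6-D(z_j-z_6)$. They are independent on $I_1$, and

$$
V=\{[a+D\zeta,B\zeta]:\ a\in\mathrm{range}\,Z,\ \zeta\in\mathbf R^3\}. \tag{6.1}
$$

Thus $V$ has dimension 8 and is continuous in $\pi$.

**Lemma 6.1** *The subspace $V$ is $S$-invariant. For $1\le j,k\le6$, the vector $v_k$ is orthogonal to every $[D\zeta,B\zeta]$, and $x_j^Tv_k=\nu$ except possibly for $(j,k)=(6,1),(3,4)$. In particular, $(x_6,v_6)$ is a state.*

**Proof:** Uniqueness in Step 3 gives $SD=DS$, and hence the invariance. Step 3 also gives the orthogonality. Step 2 and symmetry give $x_j^Tv_k=\nu$ for $j\not\equiv k-1$. Summing the components of (3.1) gives the cases $(1,2)$ and $(2,3)$. Symmetry then gives $(4,5)$ and $(5,6)$. $\square$

## 7 Counting the Short Steps

Start at the state $(x_6,v_6)$ and take steps $i=0,1,\dots$ of length

$$
\alpha_i=\min\Big(\bar\alpha_i,\ \frac\delta\sigma-\sum_{i'<i}\alpha_{i'}\Big).
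$$

We call this the *short phase*. A step is *full* if $\alpha_i=\bar\alpha_i$. The full steps come first, and at most one nonzero step follows them. The phase ends when $\sum t_i=\delta$. The truncation will be removed in Section 8.

The $N$ copies remain identical. So we write the current state as $([\hat x,\tilde x],[\hat v,\tilde v])$, with $d=[\hat d,B\zeta]$ and $g=[\hat g,\tilde g]$. The symbol $\widetilde\sum$ denotes a sum over the $\ell$ obstacle components. Since $v\perp V$, the pair $(\tilde x,\tilde v)$ is a configuration with

$$
\Lambda(-\varphi,\psi,0)=-ND^T\hat v. \tag{7.1}
$$

**Lemma 7.1** *Throughout the short phase, including the interiors of the steps,*

$$
\tilde w\le We,\qquad(\hat x,\hat v)=\xi_6+O(\delta),\qquad\psi=1+O(\delta),\qquad z=O(1).
$$

*At each step $\hat d$ and $\hat g$ are $O(1)$, and*

$$
\widetilde\sum(wu^2-u)=N\hat d^T\hat g. \tag{7.2}
$$

**Proof:** By Lemmas 3.2(ii) and 5.2, each obstacle weight is at most

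$$
\frac{(1-t_*/4)W+5W\delta/\sigma}{1-\delta/\sigma}\le W .
$$

Equation (7.2) restates $d^Tg=0$, because $dg=u-wu^2$.

Suppose that $(\hat x,\hat v)$ is within $\sqrt\delta$ of $\xi_6$. Write $\hat d=a+D\zeta$ as in (6.1). Outside $I_2$ we have $\hat d=a$, and the components of $a$ on $I_1$ bound all of $a$. Hence $\|\hat d\|$ is at most a constant times its norm on $I_1\cup I_2$, where $\hat v/\hat x$ is bounded below. As $\hat g=(e-\hat v\hat d)/\hat x$, there are constants $c_3,c_4>0$ depending only on $\sigma$ such that

$$
c_3\|\hat d\|^2-c_4\|\hat d\|\le-\hat d^T\hat g=\frac1N\widetilde\sum(u-wu^2)\le\frac{\ell}{4\gamma N}\le1 .
$$

So $\hat d$ and $\hat g$ are $O(1)$, and the step moves $(\hat x,\hat v)$ by $O(t_i)$. By induction the total movement is $O(\delta)<\sqrt\delta$. The remaining claims follow from (7.1) and Lemma 5.1(i). $\square$

Put

$$
\Omega=\mathrm{diag}(\hat v/\hat x),\quad P=Z(Z^T\Omega Z)^{-1}Z^T,\quad g^\circ=e/\hat x-\Omega P(e/\hat x),\quad R=\Omega-\Omega P\Omega .
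$$

The matrix $R$ is positive semidefinite. Solving $Z^T\hat g=0$ for $a$ gives

$$
\hat g=g^\circ-RD\zeta. \tag{7.3}
$$

Both $g^\circ$ and $R$ are smooth functions of $(\hat x,\hat v,Z)$ near the reference point given by $(\eta,\Delta,\gamma)=0$, $D=0$ and $(\hat x,\hat v)=\xi_6$. Thus they are $O(1)$ and have total variation $O(\delta)$ over the phase.

The vectors $t_i\zeta_i$ are the increments of the bounded sequence of points $z$. Summation by parts therefore shows that, over any initial segment of the phase,

$$
\sum_it_iM_iD\zeta_i=O(\varepsilon/\delta) \tag{7.4}
$$

whenever the matrices $M_i$ have size and total variation $O(1)$.

**Lemma 7.2** *The number of full steps is at most $O(\varepsilon N/\delta)+o(N)$. In particular the phase ends, and for $\varepsilon=\varepsilon_0$ it has fewer than $K$ full steps.*

**Proof:** A full step has length less than one, so it ends with some weight equal to $\gamma$. By Lemmas 7.1 and 3.2(iv), this weight belongs to the obstacle. For that component, (3.4) gives $-\alpha^2\kappa\ge t/2$, that is,

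$$
\tfrac12\le t\,(wu^2-u+wu/\sigma).
$$

For $\gamma\le w\le W$ we have $wu/\sigma\le wu^2-u+O_\gamma(1)$ and $wu^2-u\ge-1/(4\gamma)$. Hence, by (7.2),

$$
\tfrac12\le2tN\hat d^T\hat g+t\,O_\gamma(\ell).
$$

By $Z^T\hat g=0$ and (7.3), $\hat d^T\hat g=(D\zeta)^T\hat g\le(g^\circ)^TD\zeta$. Summing over full steps and applying (7.4) proves the bound. By (5.1), $K/N$ tends to a positive limit that does not depend on $\varepsilon_0$. The last claim follows by choosing $\varepsilon_0$ small. $\square$

**Lemma 7.3** *At the end of the phase, $\varphi=5+O(\sqrt\delta)$.*

**Proof:** At the reference point all products $\hat x_j^T\hat v_k$ equal $h$. So there $\hat v_1$ and $\hat v_6$ are orthogonal to the range of $Z$, which contains $\hat x_1-\hat x_6$. Relation (3.1) then gives $g^\circ-\hat v_6=(\hat v_1-\hat v_6)/\lambda_*$. By smoothness, throughout the actual phase,

$$
g^\circ-\hat v=(\hat v_1-\hat v_6)/\lambda_*+O(\sqrt\delta).
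$$

Step $i$ changes $\hat v$ by $\lambda_i(\hat g-\hat v)$, and $\sum\lambda_i=\delta+O(\delta^2)$. Apply (7.3), and apply (7.4) with $M_i=R_i/\theta_i$. This is allowed because $1/\theta_i=1+O(t_i)$. The total change of $\hat v$ is

$$
\frac\delta{\lambda_*}(\hat v_1-\hat v_6)+O(\delta^{3/2}).
$$

By (7.1), $\varphi$ is a linear function of $\hat v$ of norm $O(1/\delta)$. It equals $-5$ at $\hat v_6$ and $\Phi$ at $\hat v_1$. Its final value is thus $-5+\delta(\Phi+5)/\lambda_*+O(\sqrt\delta)=5+O(\sqrt\delta)$. $\square$

**Lemma 7.4** *For $\varepsilon=\varepsilon_1$, the phase has more than $K$ nonzero steps.*

**Proof:** By Lemmas 5.1(ii) and 7.3, the phase starts near $Sz_+$ and ends near $z_+$. Hence $p$ passes through every value $j/m$ with $|j|\le m$. By Lemma 5.1(iii), the total variation of $s$ is at least $2m$.

Let $u_i$ and $w_i$ refer to the stop $1+s$ at step $i$. This slack is at most 2 and is linear along each step, so

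$$
\sum_i|t_iu_i|\ge m .
$$

On the other hand,

$$
\kappa\le-\frac{\sigma^2wu^2}2+\frac{(\sigma-w)^2}{2w}\le-\frac{\gamma\sigma^2u^2}2+\frac1\gamma .
$$

By (3.4), $\theta_iw_{i+1}=(1-\alpha_i)w_i+t_i+\alpha_i^2\kappa_i$. Therefore

$$
\frac\gamma2(t_iu_i)^2\le w_i-w_{i+1}+\alpha_i\Big(W+1+\frac1\gamma\Big)\le w_i-w_{i+1}+\frac{2\alpha_i}\gamma .
$$

The right sides sum to at most $W+2\delta/(\sigma\gamma)\le1/\gamma$. So $\sum(t_iu_i)^2\le2/\gamma^2$. By the Cauchy–Schwarz inequality, there are at least $\gamma^2m^2/2>K$ nonzero steps. $\square$

## 8 Closing the Orbit

**Theorem 8.1 (Periodic Orbit)**
*For some $\pi\in\Pi$, the iteration $(x,v)\mapsto(x(\bar\alpha),v(\bar\alpha))$ takes $(x_6,v_6)$ to $(Sx_6,Sv_6)$ in $K+3$ steps. The first $K$ step lengths sum to $\delta/\sigma$, and the last three equal $\alpha_*$. All weights stay below $1/\gamma$ along these steps.*

**Proof:** *A fixed point.* Given $\pi$, run Procedure 1 and the short phase, continuing with zero steps after its end. Put

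$$
\chi=\sum_{i<K}\bar\alpha_i-\delta/\sigma .
$$

If $\chi\le0$, the first $K$ steps are full. If $\chi\ge0$, the phase ends within $K$ steps. By Lemmas 7.2 and 7.4, $\chi>0$ when $\varepsilon=\varepsilon_0$ and $\chi<0$ when $\varepsilon=\varepsilon_1$.

Define a new parameter from the final state as follows.

- The new $\eta$ is $(\hat x,\hat v)-\xi_6$.
- The new $(\varphi_0,\psi_0)$ is the final force.
- The new $\tilde w_0$ is the final $\tilde w$, with the entry of the active wall replaced by $\gamma$.
- The new $\varepsilon$ is the point of $[\varepsilon_0,\varepsilon_1]$ nearest to $\varepsilon+\chi$.

By Lemmas 7.1 and 7.3, this maps $\Pi$ into itself. The map is continuous by Lemma 3.2(i), since Lemma 7.2 bounds the number of nonzero steps uniformly on $\Pi$. Brouwer's theorem gives a fixed point. The signs of $\chi$ at $\varepsilon_0$ and $\varepsilon_1$ force $\chi=0$ there. Hence the phase consists of exactly $K$ full steps.

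*The replacement changes nothing.* We show that the last of these steps ends with weight $\gamma$ on the active wall.

After that step, the active multipliers are at least $\Lambda/4$ by Lemma 5.1(ii). Relation (3.1) gives $\theta\rho\le2+1/\gamma$, so before the step they were also at least a constant times $N$. The active slacks were therefore $O_\gamma(1/N)$, and $z=z_++o(1)$. By Lemma 5.1(ii), before the step the inactive slacks were at least $\frac12$, and the active ramp and stop had multipliers at least $\Lambda/2$.

By (7.2), $u=O_\gamma(\sqrt N)$ on the obstacle. The active components of $B\zeta=u\tilde x$ are then $o(1)$, so $\zeta=o(1)$. It follows that $u=o(1)$ and $\tilde g=O(1)$ on the inactive rows.

The second and third components of $B^T\tilde g=-ND^T\hat g$ are $O(\Lambda)$ and $0$, and the walls do not occur in them. Hence $\tilde g=O(\Lambda)$ on the active ramp and stop. These two rows thus have $\rho=1+\lambda(\tilde g/\tilde v-1)=1+O(t)$.

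Lemma 3.2(iv) now applies to every component except the active wall. Since the step is full, the active wall ends with weight $\gamma$. By uniqueness of the configuration with given weights and force, the final state of the phase is $(x_0,v_0)$.

*The three long steps.* We now know that $(x_0,v_0)$ is a state and that $x_0-x_6\in V$. Thus $x_1^Tv_0=\nu$, and summing (3.1) gives $x_0^Tv_1=\nu$. Write

$$
x_0=\sum_{j=1}^6c_jx_j+[D\zeta,B\zeta],\qquad\sum_jc_j=1 .
$$

On $I_1$, the matrix $D$ vanishes, the $\hat x_j$ are independent, and $\hat x_0=\hat x_6+O(\sqrt\delta)$. Hence $c_6\ne0$. Taking the inner product with $v_1$ and using Lemma 6.1, we obtain $x_6^Tv_1=\nu$.

Consequently $(x_k,v_k)$ is a state for $k=1,2,3$. Each is obtained from its predecessor by (3.1) with $\alpha=\alpha_*$. Each has minimum weight $\gamma$, by Lemmas 4.2(iii) and 5.2. So $\bar\alpha=\alpha_*$ in all three steps, by Lemma 3.2(i). They end at $(x_3,v_3)=(Sx_6,Sv_6)$.

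All weights at the endpoints of the steps are at most $W$. By Lemma 3.2(iii), the weights along the steps are at most $4W+2<1/\gamma$. $\square$

## 9 Asymptotic Rate of Convergence

**Theorem 9.1 (Slow Convergence at Every Accuracy)**
*For every $\sigma\in(0,1)$ there is $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$ there are constants $C$ and $n_0$ such that, for every $n\ge n_0$, there exist a problem (1.1) with $n$ variables and real data and a starting pair in $\mathcal N(\gamma,1/\gamma)$ for which the following hold.*

(i) *Algorithm 1 generates the same infinite sequence for all $\Gamma\in[1/\gamma,\infty]$, and*

$$
x_k^Ty_k\ \ge\ \frac14\Big(1-\frac Cn\Big)^kx_0^Ty_0\qquad\text{for all }k\ge0 .
$$

(ii) *For $1/\gamma\le\Gamma<n$ and $\rho^u\ge16\Gamma$, this sequence is also the run of the Zhang–Tapia algorithm with a fixed neighborhood and the choice $\sigma_k=\bar\sigma_k$ in (2.1).*

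(iii) *The central path is a half-line. The iterates do not converge, and all their limit points are strictly complementary solutions.*

**Proof:** Take $\gamma_0=\delta^2$, and let $N$ be the largest integer with $\nu=Nh+\ell<n$. By (5.1), $K$ is at least a positive constant times $n$ for large $n$. Form (3.2) from the subspace of Theorem 8.1, and start from its state $(x_6,v_6)$ with $\mu=1$.

Since $V$ is $S$-invariant, the normalized iteration repeats after $2(K+3)$ steps. The upper bound of the neighborhood is never reached. By Lemma 3.1, Algorithm 1 follows this orbit forever.

Each block of $K+3$ steps multiplies the gap by

$$
\prod\theta_k\ge1-\sum\alpha_k=1-3\alpha_*-\delta/\sigma\ge\tfrac14 .
$$

Hence $x_k^Ty_k\ge\frac14\,4^{-k/(K+3)}x_0^Ty_0$, which gives (i).

Each step has $\alpha_k<1$ and ends at the first positive $\alpha$ at which a weight equals $\gamma$. So the two step-length rules agree. For that weight, (3.4) gives $|\kappa|\ge\sigma/2$. The definition of $\omega_k$ gives $|\kappa|\le(1+\sigma)^2\Gamma\omega_k\le4\Gamma\omega_k$. Therefore $\rho^u\omega_k\ge2\sigma$ and $\bar\sigma_k=\sigma$. This proves (ii).

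The limit points are the pairs $((x,0),(0,e))$ with $x>0$ on the periodic orbit, and $x$ is not constant on that orbit. Together with Lemma 3.1, this proves (iii). $\square$

**Corollary 9.1** *For the problem and starting pair of Theorem 9.1,*

$$
\lim_{k\to\infty}(x_k^Ty_k)^{1/k}=1-\Theta(1/n).
$$

*For every $L\ge4$, reducing the gap by the factor $2^{-L}$ takes $\Theta(nL)$ iterations. The constants depend only on $\sigma$ and $\gamma$.*

**Proof:** The limit exists because the step lengths are periodic. The bounds follow from Theorem 9.1(i) and from Theorem 2.1 with $\Gamma=1/\gamma$. $\square$

Theorem 9.1 does not assert the separation condition. Under that condition we prove a weaker statement, which still shows that the convergence assumption of Theorem 2.2 cannot be removed.

**Proposition 9.1** *For every $\sigma\in(0,1)$, every sufficiently small $\gamma$ and every sufficiently large $n$, there is a run of the Zhang–Tapia algorithm with $\Gamma=1/\gamma$ and any $\rho^u\ge16\Gamma$ that satisfies the separation condition, has only strictly complementary limit points, and multiplies the gap by $\theta_*\ge5/6$ at every iteration.*

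**Proof:** The rational functions $\theta_*v_{k+1}-v_k$ on $\mathcal U$ are nonzero at $x=e$. Deleting their zero sets leaves a dense open subset of $\mathcal U$, for which Lemmas 4.1 and 4.2 remain valid. The same differences are nonzero on a blocking cycle. This is clear for the two steps next to its zero entry. For the other steps the difference is $\alpha_*(\sigma-v_k)$, and $v_k\le4\lambda_*<\sigma$.

Take $\eta=0$, $\Delta=0$ and a small $\gamma>0$ in Lemma 4.2, and let $V=\mathrm{span}\{\hat x_j-\hat x_6\}$. By Lemma 3.2, this gives an orbit of period six with step length $\alpha_*$ and weights below $1/\gamma$. As in the proof of Theorem 9.1, it is a run of the Zhang–Tapia algorithm on (3.2) with strictly complementary limit points.

By the proof of Lemma 3.1, a component of the combined step can change sign only at the centering values $0$, $1$ and $v^j/g^j$. None of these equals $\sigma$, because $\alpha_*(\sigma g-v_k)=\theta_*v_{k+1}-v_k$. They form a finite set that does not depend on $n$. The required distance is at most $\sigma/(8n+4)$, so the condition holds for large $n$. $\square$

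## 10 Concluding Remarks

In sufficiently wide neighborhoods, the global factor $1-\Theta(1/n)$ is also the worst-case asymptotic factor of the long-step algorithm and of the basic Zhang–Tapia algorithm. No local analysis that covers all problems and starting points can improve its order.

The problems themselves are easy. By the proof of Lemma 3.1, a unit step along the pure Newton direction solves (3.2) exactly from any of our iterates. The delay comes from combining centering with the longest permitted step, which repeatedly returns the algorithm to the obstacle.

The result has limits. The threshold $\gamma_0$ is not explicit. The data come from a fixed point theorem and are real numbers, so $L$ measures accuracy and not input length. We exhibit one starting point and do not show that its orbit is stable. Whether the same rate can occur for an open set of starting points, or under the separation condition, is not settled here.
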